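# Limits of Basis Pursuit Certification Via Capacity Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shtok and Elad certify the success of Basis Pursuit on an $N\times L$ dictionary by precomputing linear inequalities on the magnitudes of its null vectors, the capacity sets. We study how far this approach can go when *any* $R$ valid linear inequalities are allowed, chosen for the given dictionary with unlimited computation. For every real unit-norm tight frame with coherence $\mu$ and with $N/L$ bounded away from one, they certify at most a fraction $2R(\ell/L)^{c(\ell/N\mu)^2}$ of the supports of size $\ell\le L/2$. Low coherence is thus an obstacle to such certificates, and an example attains the scale $N\mu$. For random dictionaries with $N/L\to\rho\in(0,1)$ we find the exact exponent. Suppose $\ell=o(L)$ exceeds the threshold of the capacity vector by a factor $t\to\infty$. Then, with high probability, $(L/\ell)^{(1+o(1))t^2}$ inequalities are necessary to certify a fixed fraction of the supports, and this many capacities of subsets suffice to certify all of them. The lower bounds concern this class of certificates only, and use no complexity assumption.

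*Keywords and Phrases:* sparse representations, Basis Pursuit, capacity sets, null space property, lower bounds.

## 1. Introduction

A sparse model describes a signal as $\mathbf s=\mathbf D\boldsymbol\alpha$, where few entries of $\boldsymbol\alpha$ are non-zero. The dictionary $\mathbf D$ is a real $N\times L$ matrix of rank $N<L$, with unit columns indexed by $\Omega=\{1,\dots,L\}$. Basis Pursuit (BP) looks for the representation by solving
$$(P_1):\qquad \min_{\boldsymbol\alpha}\|\boldsymbol\alpha\|_1\quad\text{s.t.}\quad \mathbf D\boldsymbol\alpha=\mathbf s .$$
It recovers every representation supported on $\Gamma\subset\Omega$ if each non-zero $\delta\in Null(\mathbf D)$ has less than half of its $\ell_1$-mass on $\Gamma$ [2].

To verify this condition for a given dictionary, Shtok and Elad [1] compute the *capacities*
$$Q_S=\max\Big\{\sum_{j\in S}|\delta_j| \;:\; \delta\in Null(\mathbf D),\ \|\delta\|_1=1\Big\}$$
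of single indices (the capacity vector $\mathbf q$) and of pairs (the capacity matrix). They then add these numbers over $\Gamma$. The vector leads to the threshold $1/(2E_q)$, where $E_q$ is the mean of $\mathbf q$, and the matrix improves on it. Still, for their $128\times256$ dictionaries the certified size is about $8$, while BP succeeds empirically at size $40$.

One may try to close this gap by using larger subsets, by weighting the coordinates, or by combining the resulting inequalities more cleverly. The following definition covers all three options. We write $x(S)=\sum_{j\in S}x_j$, and $|\delta|$ for the vector of magnitudes.

**Definition 1.1.** A vector $a\in\mathbb R^L$ is **valid** if $\langle a,|\delta|\rangle\le0$ for all $\delta\in Null(\mathbf D)$. A **capacity table** of size $R\geq1$ is a set of $R$ valid vectors. It **certifies** $\Gamma$ if $x(\Gamma)<\frac12x(\Omega)$ for every non-zero $x\ge0$ that satisfies $\langle a,x\rangle\le0$ for all $a$ in the table.

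A certified support is recovered by BP. A capacity contributes the inequality
$$x(S)\le Q_S\,x(\Omega).\tag{1.1}$$
We ask how large a table must be in order to certify supports of size $\ell$.

Our first result, Theorem A, applies to every unit-norm tight frame with $N/L$ bounded away from one. If its mutual-coherence $\mu$ is polynomially small in $L$, then tables of polynomial size certify typical supports only up to size $O(N\mu)$. The classical guarantee $\frac12(1+1/\mu)$ improves as $\mu$ decreases, whereas this ceiling drops. The two meet at $\mu\asymp N^{-1/2}$.

Our second result, Theorem B, concerns random dictionaries of proportional size and the range $\sqrt L\ll\ell\ll L$. It shows that improving the threshold $1/(2E_q)$ by a factor $t$ costs exactly $(L/\ell)^{(1+o(1))t^2}$ inequalities. This cost is achieved by inequalities of the form (1.1). In this range, capacities are therefore optimal among all valid linear inequalities, including the constant in the exponent.

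Section 2 reviews earlier work and the tools we use. Section 3 states the two theorems and proves the lower bounds. Section 4 constructs the matching table, and Section 5 compares our results with the observations in [1]. Three lemmas are proved in the appendices.

## 2. Background

Many known guarantees are capacity tables. With $\mathbf G=\mathbf D^T\mathbf D$, the $L$ inequalities $x_i\le\sum_{j\ne i}|G_{ij}|x_j$ yield both the coherence bound [2] and the Babel function bound [3]. Juditsky and Nemirovski [4] optimize over a matrix $\mathbf Y$, and their certificate follows from the $L$ inequalities $x_i\le\sum_j|(\mathbf I-\mathbf Y^T\mathbf D)_{ij}|x_j$. The pick-$l$ bound of Cho, Mishra and Xu [5] averages (1.1) over the subsets of $\Gamma$ of a fixed size.

Another example is the fundamental cone of a zero-one matrix, studied by Dimakis, Smarandache and Vontobel [6]. For suitable sparse expanders it has $O(L)$ inequalities and certifies supports of linear size. A lower bound must therefore assume something about the dictionary.

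The closest earlier limitations are of two kinds. Juditsky and Nemirovski [4] prove that their particular condition stops at $O(\sqrt N)$ when $L/N$ is large enough. Ding, Kunisky, Wein and Bandeira [7] study certification of the Restricted Isometry Property for Gaussian matrices. Under the low-degree conjecture they show that it takes time $L^{\tilde\Omega(\ell^2/N)}$, matching an algorithm of Koiran and Zouzias [8] up to logarithmic factors in the exponent.

Our trade-off has the same shape as theirs. It is unconditional, applies to individual deterministic frames, and has a sharp exponent in the random case. On the other hand, it is not a bound on running time. It does not cover semidefinite certificates [9], formulations with auxiliary variables, or arguments that use more about the null space than the table records.

Counting inequalities is analogous to the pseudocodeword redundancy of a binary code [10], where only parity-check inequalities are allowed. Our strategy is to show that one inequality excludes few test points. This is the classical way to bound the number of facets of a polytope, as in [11].

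We use the following known results.

**(T1)** For a Bernoulli variable $\xi$ of mean $p<1/2$ and every real $y$, the Kearns–Saul inequality [12] states
$$\log\mathbb E e^{y(\xi-p)}\le \frac{(1-2p)\,y^2}{4\log((1-p)/p)}.$$
The indicators of a uniform subset of fixed size are negatively associated [13]. The Hoeffding and Chernoff bounds hold for sampling without replacement [14].

**(T2)** A $K$-Lipschitz function of a standard Gaussian vector has variance at most $K^2$. It exceeds its mean by $y$ with probability at most $e^{-y^2/2K^2}$.

**(T3)** Consider a uniformly random subspace of $\mathbb R^L$ whose relative dimension tends to a limit in $(0,1)$. With probability tending to one, all its vectors satisfy $\|z\|_1\ge c\sqrt L\|z\|_2$, where $c>0$ depends on the limit [15].

**(T4)** Let $W$ be compact and convex, and let the matrix $\mathbf H$ and the vectors $\gamma,h$ be independent and standard Gaussian. Put
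$$\Phi=\min_{w\in W}\|\mathbf Hw\|_2,\qquad \Psi=\min_{w\in W}\big(\|\gamma\|_2\|w\|_2-\langle h,w\rangle\big)_+ .$$
Then $\Pr(\Phi<y)\le2\Pr(\Psi\le y)$ and $\Pr(\Phi>y)\le2\Pr(\Psi\ge y)$. This is a case of the convex Gaussian min-max theorem [16], which builds on work of Gordon and Stojnic.

## 3. Capacity Tables and Their Limits

Throughout, $\Gamma$ is a uniformly random support of size $\ell$, and $p=\ell/L\le\frac12$. For a vector $b$, we denote its positive and negative parts by $b^+$ and $b^-$, and its restriction to $S$ (zero elsewhere) by $b_S$. The symbol $\circ$ is the entrywise product. We put
$$\Delta(b)=b(\Gamma)-p\,b(\Omega).$$
Validity and capacities depend only on the null space, so we use these terms for any subspace $X\subset\mathbb R^L$.

### 3.1 Two Estimates

**Lemma 3.1.** *For $b\ge0$ and $r\ge0$, each of the events $\Delta(b)>r\|b\|_2$ and $\Delta(b)<-r\|b\|_2$ has probability at most $p^{r^2}$.*

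**Proof:** On $[0,\frac12]$ we have $-\log(1-p)\le2p\log(1/p)$, since the left side is convex, the right side is concave, and they agree at the endpoints. Hence the bound in (T1) is at most $y^2/(4\log(1/p))$. By continuity the latter bound also holds at $p=\frac12$. Negative association gives
$$\log\mathbb E e^{y\Delta(b)}\le \frac{y^2\|b\|_2^2}{4\log(1/p)}$$
for both signs of $y$. Markov's inequality, optimized over $y$, completes the proof. $\Box$

The next lemma says that valid inequalities hold with a margin at a nearly flat vector. Its proof is in Appendix A.

**Lemma 3.2.** *Let $\mathbf P$ be the orthogonal projector onto $X$, with $P_{jj}\ge\lambda>0$ for all $j$. Put $\omega=\lambda^4/288$. Suppose, for some $n\ge1$, that any $n$ or fewer off-diagonal entries in one row of $\mathbf P$ have $\ell_2$-norm at most $\omega$. Let $a$ be valid, $b_j=a_j\sqrt{P_{jj}}$ and $A=b^-(\Omega)$. Then $\|b\|_1\le2A$, and*
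$$-b(\Omega)-\beta\, b(J^c)\ \ge\ \lambda^2A/16$$
*for every $0\le\beta\le2/\sqrt\lambda$ and every set $J$ of at most $n$ indices at which $a$ is negative.*

### 3.2 Incoherent Tight Frames

**Theorem A.** *Suppose the orthogonal projector $\mathbf P$ onto $Null(\mathbf D)$ satisfies $P_{jj}\ge\lambda>0$ for all $j$, and $|P_{ij}|\le\nu$ for $i\ne j$. For $1\le\ell\le L/2$, a table of size $R$ certifies at most a fraction*
$$2R\,(\ell/L)^{\,c\,(\ell/\nu L)^2}\tag{3.1}$$
*of the supports of size $\ell$, where $c>0$ depends only on $\lambda$. For a unit-norm tight frame of coherence $\mu$, this holds with $\lambda=1-N/L$ and $\nu L=N\mu$.*

For such a frame, certifying half of the supports thus requires $c(\ell/N\mu)^2\log(L/\ell)\le\log(4R)$. Suppose that $N/L$ is bounded away from one, $R\le L^K$ and $\mu\le L^{-\gamma}$, for fixed $K,\gamma>0$. The inequality first gives $\ell=O(N\mu\sqrt{\log L})$. Hence $\log(L/\ell)\ge\frac\gamma2\log L$ for large $L$, and a second application gives $\ell=O(N\mu)$.

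**Proof:** For a tight frame, $\mathbf P=\mathbf I-\frac NL\mathbf D^T\mathbf D$, which explains the last statement. If $\nu>\omega$, then (3.1) is at least one for a small enough $c$. We therefore assume $\nu\le\omega$.

Put $\beta=\lambda^{-1/2}$ and define the test vector
$$x_j=\sqrt{P_{jj}}\,\Big(1+\frac\beta p\,\mathbf 1_{\{j\in\Gamma\}}\Big).$$
It satisfies $x(\Gamma)\ge L\ge x(\Gamma^c)$. So if $\Gamma$ is certified, some $a$ in the table has $\langle a,x\rangle>0$. It suffices to bound the probability of this event by $2p^{c(p/\nu)^2}$ for a single valid $a\neq0$.

We first bound the positive part of $a$. Let $\delta=\mathbf P(\sigma\circ a^+)$, where $\sigma$ has independent random signs. By Jensen's inequality, $\mathbb E|\delta_j|\ge\lambda a_j^+$. Where $a_j<0$, the second moment gives $\mathbb E|\delta_j|\le\nu\|a^+\|_2$. Validity now implies $\lambda\|a^+\|_2^2\le\nu\|a^+\|_2\|a^-\|_1$. In the notation of Lemma 3.2,
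$$\|b^+\|_2\le\lambda^{-3/2}\nu A.\tag{3.2}$$

For the negative part, let $n=\lfloor\omega^2/\nu^2\rfloor$. Let $J$ index the $n$ most negative entries of $b$, or all its negative entries if there are fewer. The remaining negative entries have magnitude at most $A/(n+1)$, so
$$\|b^-_{J^c}\|_2\le A/\sqrt{n+1}\le\nu A/\omega.\tag{3.3}$$

Since $b$ is negative on $J$, Lemma 3.2 gives
$$\langle a,x\rangle=b(\Omega)+\frac\beta p\,b(\Gamma)\le b(\Omega)+\beta\, b(J^c)+\frac\beta p\Delta(b_{J^c})\le-\frac{\lambda^2A}{16}+\frac\beta p\Delta(b_{J^c}).$$
For this to be positive, one of $\Delta(b^+)$ and $-\Delta(b^-_{J^c})$ must exceed $p\lambda^2A/(32\beta)$. By (3.2), (3.3) and Lemma 3.1, each of these events has probability at most $p^{c(p/\nu)^2}$. $\Box$

### 3.3 The Scale $N\mu$ Is Attained

**Proposition 3.3.** *Let $n$ be a power of two that divides $N$. There is a unit-norm tight frame with $L=2N$ and $\mu=n^{-1/2}$, and a table of size $L$, with the following property. For each $\ell\le N\mu/4$, the table certifies a fraction at least $1-Ne^{-1/(12\mu)}$ of the supports of size $\ell$.*

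**Proof:** Take the direct sum of $N/n$ copies of $[\mathbf I,\mathbf W]$, where $\mathbf W$ is the orthonormal Walsh–Hadamard matrix of order $n$. For an index $i$ in a block $\Lambda$, the inequality $x_i\le\mu\, x(\Lambda)$ is valid. These $L$ inequalities certify $\Gamma$ whenever it meets each block in fewer than $1/(2\mu)$ indices. The expected intersection with a block is at most $1/(4\mu)$. The Chernoff bound and a union bound over the blocks finish the proof. $\Box$

So among tight frames with $L=2N$ and $\mu\asymp N^{-\gamma}$, where $0<\gamma\le\frac12$, the largest typical support size that polynomial tables can certify has order $N^{1-\gamma}$.

### 3.4 Random Dictionaries

Now let the columns of $\mathbf D$ be independent and uniform on the sphere, with $L\to\infty$ and $N/L\to\rho\in(0,1)$. For a standard normal $h$, define $\tau$ and $\kappa$ by
$$\Pr(|h|>\tau)=\rho,\qquad \kappa^{-2}=\mathbb E\,(|h|/\tau-1)_+ .\tag{3.4}$$
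"With high probability" means with probability tending to one. From here on, $c$ and $C$ denote positive constants that depend only on $\rho$.

**Theorem B.** *Let $\ell/\sqrt L\to\infty$ and $\ell/L\to0$, and put $t=2\kappa\ell/\sqrt L$. For every fixed $\varepsilon\in(0,1)$, the following hold with high probability.*

1. *Every table, of any size $R$, certifies at most a fraction $R\,(\ell/L)^{(1-\varepsilon)t^2}$ of the supports of size $\ell$.*
2. *Some table of at most $(L/\ell)^{(1+\varepsilon)t^2}$ inequalities of the form (1.1) certifies all supports of size $\ell$.*

We first remove the normalization of the columns. The dictionary is a Gaussian matrix whose columns have been divided by their norms. Thus $Null(\mathbf D)=\boldsymbol\Lambda X$, where $X$ is a uniformly random subspace of dimension $M=L-N$, and $\boldsymbol\Lambda$ is diagonal. With high probability, all diagonal entries of $\boldsymbol\Lambda$ are $1+o(1)$. The capacities of $\mathbf D$ and of $X$ then agree up to a factor $1+o(1)$. Also, $a$ is valid for $\mathbf D$ exactly when $\boldsymbol\Lambda a$ is valid for $X$.

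The next two lemmas are proved in Appendix B.

**Lemma 3.4.** *Let $k=o(L)$. With high probability, $Q_S=(1+o(1))\,\kappa\sqrt{|S|/L}$ uniformly over $1\le|S|\le k$.*

In particular $t=(1+o(1))\,2\ell E_q$, which is the factor by which $\ell$ exceeds the threshold of [1].

Lemma 3.4 is a routine application of (T4). The main difficulty is to show that weighting the coordinates cannot improve the constant $\kappa$. This follows from the next lemma, which provides nearly extremal null vectors whose average magnitude is flat.

**Lemma 3.5.** *For every $\varepsilon\in(0,\frac12)$ and every small enough $\eta>0$ there is $\vartheta>0$ such that the following holds with high probability. Let $v\ge0$ be any unit vector with $\|v\|_\infty\le\vartheta$, whose support $S$ has size at most $\eta L$. Then there is a random vector $\delta\in X$, taking finitely many values, such that*
$$\mathbb E\langle v,|\delta|\rangle\ge(1-2\varepsilon)\kappa\sqrt L,\qquad \sum_{j\notin S}\big|\,\mathbb E|\delta_j|-1\big|\le\varepsilon\eta L,$$
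*and $\mathbb E\|\delta_J\|_2\le\varepsilon\sqrt L$ for every $J\subset S^c$ with $|J|\le\eta L$.*

**Proof of Theorem B, part 1:** Fix a small $\varepsilon$, then a small $\eta$, and take $\vartheta$ from Lemma 3.5. Put $\beta=1+\varepsilon$, and use the test vector
$$x=\mathbf 1+\frac\beta p\mathbf 1_\Gamma .$$
For large $L$, the vector $\boldsymbol\Lambda x$ has more mass on $\Gamma$ than off it. As in Theorem A, it suffices to bound $\Pr_\Gamma(\langle a,x\rangle>0)$ uniformly over all $a\ne0$ that are valid for $X$.

*The margin.* With high probability, the projector onto $X$ has $P_{jj}=1-\rho+o(1)$ for all $j$. The off-diagonal part of each row has norm at most one and a uniformly distributed direction. Hence, with high probability, the $\eta L$ largest squared off-diagonal entries of every row sum to at most $C\eta\log(e/\eta)$.

For small $\eta$, Lemma 3.2 therefore applies with $\lambda=(1-\rho)/2$ and $n=\lfloor\eta L\rfloor$. Normalize $a^-(\Omega)=L$. Put $T=2/\eta$ and $J=\{j:a_j<-T\}$, so that $|J|\le\eta L$. Since $b_j=(\sqrt{1-\rho}+o(1))a_j$ uniformly, we obtain
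$$\|a\|_1\le3L,\qquad \theta:=-a(\Omega)-\beta\, a(J^c)\ge cL.\tag{3.5}$$

*Splitting the inequality.* By (T3) for $X^\perp$ and duality, every $e\in\mathbb R^L$ lies within $\ell_\infty$-distance $C\|e\|_2/\sqrt L$ of $X$. Together with validity and (3.5), this gives
$$\langle a,|\delta+e|\rangle\le C\sqrt L\,\|e\|_2\qquad(\delta\in X,\ e\in\mathbb R^L).\tag{3.6}$$
Write $a=a_J+d+u+w$. Here $d$ holds the entries of $a$ in $[-T,T]$, $u$ holds those in $(T,\varepsilon\vartheta\sqrt L\,]$, and $w$ holds the larger ones. The support of $u$ has size at most $\eta L$.

Taking $\delta=0$ and $e=u+w$ in (3.6) gives $\|u+w\|_2\le C\sqrt L$. Hence, for small $\eta$ and large $L$,
$$u(\Omega)+w(\Omega)\le \frac{CL}T\le\varepsilon L,\qquad w(\Omega)\le\frac{C\sqrt L}{\varepsilon\vartheta}\le\varepsilon\ell.\tag{3.7}$$

*The sharp bound on $u$.* We claim that
$$\theta\ge2\kappa\sqrt L\,\|u\|_2-C\varepsilon L.\tag{3.8}$$
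If $\|u\|_2\le\varepsilon\sqrt L$, this follows from $\theta\ge0$. Otherwise, apply Lemma 3.5 to $v=u/\|u\|_2$. Use (3.6) with $e=-\delta_J$ and take expectations:
$$C\varepsilon L\ \ge\ \sum_{j\notin J}a_j\,\mathbb E|\delta_j|\ \ge\ (1-2\varepsilon)\kappa\sqrt L\,\|u\|_2+d(\Omega)-T\varepsilon\eta L .$$
Since $T\eta=2$ and $\|u\|_2\le C\sqrt L$, this and (3.7) give $a(J^c)\le-\kappa\sqrt L\|u\|_2+C\varepsilon L$. Finally, $a(\Omega)\le a(J^c)$ implies $\theta\ge-(1+\beta)a(J^c)$, and (3.8) follows.

*Conclusion.* We have
$$\langle a,x\rangle\le-\theta+\frac\beta p\big(\Delta(d)+\Delta(u)+\Delta(w)\big),$$
and $\Delta(w)\le\varepsilon\ell$ by (3.7). So if $\langle a,x\rangle>0$, then either $\Delta(d)>\varepsilon\ell$, or
$$\Delta(u)>p\,(\theta/\beta-2\varepsilon L)\ge(1-C\varepsilon)\,t\,\|u\|_2 .$$
The last step uses (3.8), absorbs the error terms by $L\le\theta/c$, and substitutes $t=2\kappa p\sqrt L$.

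By Lemma 3.1, the second event has probability at most $p^{(1-C\varepsilon)^2t^2}$. By Hoeffding's inequality, the first has probability at most $e^{-\varepsilon^2\ell/2T^2}$. This is eventually smaller than $p^{t^2}$, because
$$t^2\log(1/p)=4\kappa^2\ell\, p\log(1/p)=o(\ell).$$
A union bound over the table, and a renaming of $\varepsilon$, complete the proof. $\Box$

## 4. A Sampled Table of Capacities

We use the averaging of [5] over subsets of size $k\approx t^2$. Keeping all $\binom Lk$ subsets would exceed the size claimed in Theorem B, so we keep a random sample.

**Proof of Theorem B, part 2:** Let $k=\lceil(1+\varepsilon/2)t^2\rceil$. Then $k\to\infty$ and $k/\ell\to0$. Select each $k$-subset of $\Omega$ independently with probability $L^2/\binom{\ell-1}{k-1}$, which is less than one for large $L$.

For a support $\Gamma$ and $i\in\Gamma$, the number of selected sets $S$ with $i\in S\subset\Gamma$ is binomial with mean $L^2$. It deviates from its mean by more than $L^{7/4}$ with probability at most $2\exp(-L^{3/2}/3)$. There are at most $L2^L$ pairs $(\Gamma,i)$. So with high probability all these counts are $(1+o(1))L^2$, and every $\Gamma$ contains $(1+o(1))L^2\ell/k$ selected sets.

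Sum (1.1) over the selected subsets of $\Gamma$. By Lemma 3.4,
$$x(\Gamma)\le(1+o(1))\frac\ell k\,\kappa\sqrt{\frac kL}\;x(\Omega)=(1+o(1))\frac t{2\sqrt k}\,x(\Omega)<\frac12x(\Omega).$$
Thus every support is certified.

By Markov's inequality, with probability at least $\frac12$ the number of selected sets is at most
$$2L^2\binom Lk\Big/\binom{\ell-1}{k-1}\le2L^3\Big(\frac L{\ell-k}\Big)^{k}=(L/\ell)^{(1+o(1))k}.$$
The last equality uses $\log L=o(k\log(L/\ell))$. For $\ell\le L^{3/4}$ this holds because $k\to\infty$, and for larger $\ell$ because $k\ge c\sqrt L$. Hence some selection has both properties. $\Box$

## 5. Comparison with the Test-Cases of Shtok and Elad

### 5.1 Spikes and Cosines

The identity–cosine pair of [1] is a tight frame with $L=2N$ and $\mu\le\sqrt{2/N}$. By Theorem A, certifying half of its supports of size $\ell\le N$ takes at least $\frac14(L/\ell)^{c\ell^2/N}$ inequalities. No polynomial table improves on the coherence bound by more than a constant factor.

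### 5.2 The Grassmannian Bound

Shtok and Elad observe that their pair-based test nearly coincides with the Grassmannian bound $\frac12\big(1+\sqrt{N(L-1)/(L-N)}\big)$, and they ask for the reason. Lemma 3.4 gives an asymptotic answer for random dictionaries.

It shows that $Q_{\{i,j\}}/(q_i+q_j)\to1/\sqrt2\approx0.707$, to be compared with the value $0.7175$ measured in [1]. It also shows that every rule for partitioning the support into pairs has threshold $(1+o(1))\sqrt L/(\sqrt2\kappa)$. The ratio of this threshold to the Grassmannian bound tends to $\kappa^{-1}\sqrt{2(1-\rho)/\rho}$.

| $\rho$ | $3/4$ | $1/2$ | $1/4$ | $1/10$ |
|---|---|---|---|---|
| $\kappa$ | 0.78 | 1.50 | 3.04 | 6.27 |
| limiting ratio | 1.04 | 0.94 | 0.80 | 0.68 |

So the coincidence is not an identity. The ratio varies slowly with $\rho$, and it is close to one at $\rho=\frac12$, where the comparison in [1] was made.

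### 5.3 The Conjecture on the Capacity Matrix

We note in passing that reading the capacity matrix as a table yields Conjecture B of [1], with a non-strict inequality. The variance hypothesis made there is not needed. The argument is Hoeffding's averaging [14], combined with a coupling of the kind used in [17].

Let $E_Q$ and $\sigma_Q^2$ be the mean and variance of the pair capacities, and let $\ell<1/E_Q$ be even. Draw $\ell/2$ independent uniform pairs, and let $y$ be the sum of their capacities. Extend their union uniformly at random to a set $\Gamma$ of size $\ell$. By symmetry, $\Gamma$ is uniform and
$$U:=\mathbb E(y\mid\Gamma)=\frac1{\ell-1}\sum_{\{i,j\}\subset\Gamma}Q_{\{i,j\}}.$$
Summing (1.1) over the pairs in $\Gamma$ shows that $\Gamma$ is certified when $U<\frac12$. Moreover, $\mathbb EU=\frac\ell2E_Q$ and $var(U)\le var(y)=\frac\ell2\sigma_Q^2$. The one-tailed Tchebychev inequality gives the conjectured bound,
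$$\Pr\big(U<\tfrac12\big)\ge\frac{(\frac12-\frac\ell2E_Q)^2}{\frac\ell2\sigma_Q^2+(\frac12-\frac\ell2E_Q)^2}.$$

## Appendix A

We prove Lemma 3.2. Let $\gamma$ be a standard Gaussian vector. Applying validity to $\mathbf P\gamma$ and taking expectations gives $b(\Omega)\le0$. Hence $\|b\|_1\le2A$.

To gain a margin, we randomize the variances. Let $v_i=1$ where $a_i>0$. Elsewhere, let the $v_i$ be independent and uniform on $\{0,2\}$. Put $z=\mathbf P(\sqrt v\circ\gamma)$. Then $\mathbb Ezz^T=\mathbf P$, and
$$\mathbb E|z_j|=\sqrt{2P_{jj}/\pi}\;\mathbb E\sqrt{V_j},\qquad V_j=\frac1{P_{jj}}\sum_iP_{ij}^2v_i,\qquad\mathbb EV_j=1 .$$

If $a_j>0$, then $var(V_j)\le\sum_{i\ne j}P_{ij}^4/P_{jj}^2\le\omega^2/\lambda$. Since $\sqrt V\ge1-|V-1|$, we get $\mathbb E\sqrt{V_j}\ge1-\omega/\sqrt\lambda$.

If $a_j\le0$, then $\mathbb E(V_j\mid v_j)=1\pm P_{jj}$, and Jensen's inequality gives
$$\mathbb E\sqrt{V_j}\le\tfrac12\Big(\sqrt{1+P_{jj}}+\sqrt{1-P_{jj}}\Big)\le1-\lambda^2/8 .$$

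Next we nearly cancel the entries on $J$. Define
$$\delta=z-\sum_{i\in J}\frac{z_i}{P_{ii}}\,\mathbf Pe_i\ \in X,$$
where $e_i$ is the $i$-th standard basis vector. The $j$-th entry of $z_{J^c}-\delta$ is $\sum_{i\in J\setminus\{j\}}P_{ji}z_i/P_{ii}$. Its second moment is at most $\omega^2/\lambda^2$, because $\mathbf P\preceq\mathbf I$.

We substitute these estimates into $\langle a,\mathbb E|\delta|\rangle\le0$, and use $\|a\|_1\le\|b\|_1/\sqrt\lambda$:
$$\Big(1-\frac\omega{\sqrt\lambda}\Big)b^+(\Omega)-\Big(1-\frac{\lambda^2}8\Big)b^-(J^c)\le\sqrt{\frac\pi2}\,\frac{\omega}{\lambda^{3/2}}\|b\|_1 .$$
It follows that $b(J^c)\le-\frac{\lambda^2}8b^-(J^c)+6\omega\lambda^{-3/2}A$. Since $1\le1+\beta\le3/\sqrt\lambda$,
$$-b(\Omega)-\beta\, b(J^c)=b^-(J)-(1+\beta)\,b(J^c)\ge\Big(\frac{\lambda^2}8-\frac{18\,\omega}{\lambda^2}\Big)A=\frac{\lambda^2A}{16}.\qquad\Box$$

## Appendix B

We prove Lemmas 3.4 and 3.5. Realize $X$ as the range of an $L\times M$ matrix $\mathbf B$ with independent $\mathcal N(0,1/M)$ entries. Except with exponentially small probability, its singular values lie in $[c,C]$. By (T3), with high probability
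$$\|\mathbf Bz\|_1\ge c\sqrt L\,\|z\|_2\qquad\text{for all }z.\tag{B-1}$$

Let $\mathbf B^S$ be $\mathbf B$ with the rows in $S$ deleted, and put
$$Z_S=\{(\mathbf B^S)^T\zeta:\|\zeta\|_\infty\le1\}.$$
The support function of $Z_S$ is $z\mapsto\|\mathbf B^Sz\|_1$. For a unit vector $v$ supported in $S$, the vector $g(v)=\sqrt M\,\mathbf B^Tv$ is standard Gaussian and independent of $\mathbf B^S$. Finally, put $s_0=1/(\kappa\sqrt{1-\rho})$, so that $1/(s_0\sqrt M)=(1+o(1))\kappa/\sqrt L$.

**Part 1. The critical scale.** Let $g$ be standard Gaussian and independent of $\mathbf B$. Fix $\varepsilon>0$ and $s>s_0$. We claim that, except with probability exponentially small in $L$,
$$\operatorname{dist}(s_0g,Z_\emptyset)\le\varepsilon\sqrt L,\qquad\operatorname{dist}(sg,Z_\emptyset)\ge c_s\sqrt L,\tag{B-2}$$
where $c_s>0$ depends only on $s$ and $\rho$.

Apply (T4) with $\mathbf H=[\sqrt M\mathbf B^T,-g]$ and $W=[-1,1]^L\times\{s\sqrt M\}$. Then $\Phi=\sqrt M\operatorname{dist}(sg,Z_\emptyset)$. In this part, $o(1)$ denotes errors that exceed any fixed tolerance only with exponentially small probability. We have $\Psi/L=f(s)_++o(1)$, where
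$$f(s)=\min_{\|\zeta\|_\infty\le1}\Big\{\sqrt{1-\rho}\,\sqrt{\|\zeta\|_2^2/L+(1-\rho)s^2}-\langle h,\zeta\rangle/L\Big\}.$$

Let $\zeta_j^*$ be $h_j/\tau$ clipped to $[-1,1]$. For $|\zeta_j|\le1$,
$$h_j\zeta_j/\tau\le\zeta_j^*\zeta_j+(|h_j|/\tau-1)_+,$$
with equality at $\zeta_j=\zeta_j^*$. Gaussian integration by parts gives $\mathbb Eh_j\zeta_j^*=(1-\rho)/\tau$. Hence $\mathbb E(\zeta_j^*)^2+\kappa^{-2}=(1-\rho)/\tau^2$. Averaging over $j$ and applying Cauchy–Schwarz, we get, uniformly in $\zeta$,
$$\frac{\langle h,\zeta\rangle}{L}\le\tau\Big(\frac{\langle\zeta^*,\zeta\rangle}L+\kappa^{-2}\Big)+o(1)\le\sqrt{1-\rho}\,\sqrt{\frac{\|\zeta\|_2^2}L+\kappa^{-2}}+o(1).$$
Both steps are asymptotically equalities at $\zeta^*$. Since $(1-\rho)s_0^2=\kappa^{-2}$, this shows $f(s_0)=o(1)$. Since $\|\zeta\|_2^2\le L$, the difference $f(s)-f(s_0)$ is bounded below by a positive constant depending on $s$ and $\rho$. This proves (B-2).

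**Part 2. Proof of Lemma 3.4.** For $|S|\le k$, the Hausdorff distance between $Z_S$ and $Z_\emptyset$ is at most $\|\mathbf B\|\sqrt k$, which is negligible compared with $\sqrt L$. The pair $(g(v),Z_S)$ has the same law as $(g,Z_S)$. So (B-2), with slightly changed constants, holds for each fixed pair $(g(v),Z_S)$.

For any fixed mesh, the sets $S$ and nets of their unit spheres contain $e^{o(L)}$ points in total. The map $v\mapsto g(v)$ is $C\sqrt L$-Lipschitz. Therefore, with high probability, for all $|S|\le k$ and all unit $v$ supported in $S$,
$$\operatorname{dist}(s_0g(v),Z_S)\le2\varepsilon\sqrt L,\qquad sg(v)\notin Z_S .$$

For $\delta=\mathbf Bz$, the first property and (B-1) give
$$s_0\sqrt M\langle v,\delta\rangle=\langle s_0g(v),z\rangle\le\|\mathbf B^Sz\|_1+2\varepsilon\sqrt L\|z\|_2\le(1+C\varepsilon)\|\delta\|_1 .$$
Maximizing over $v$ bounds $\|\delta_S\|_2$, and so $Q_S\le(1+C\varepsilon)\sqrt{|S|}/(s_0\sqrt M)$.

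Now apply the second property to $v=\mathbf 1_S/\sqrt{|S|}$. A separating hyperplane yields $\delta\in X$ with $\|\delta_S\|_1>r\|\delta_{S^c}\|_1$, where $r=\sqrt{|S|}/(s\sqrt M)\to0$. Thus $Q_S\ge r/(1+r)$. Letting $\varepsilon\downarrow0$ and $s\downarrow s_0$ proves the lemma. $\Box$

**Part 3. Flatness for a Gaussian direction.** We turn to Lemma 3.5. Fix $s=(1+\varepsilon)s_0$ and a set $S$ with $|S|\le\eta L$. Let $\varphi(g)$ be the difference between $sg$ and its Euclidean projection onto $Z_S$. This map is odd and $s$-Lipschitz, and $\varphi(g)$ maximizes
$$z\mapsto s\langle g,z\rangle-\|\mathbf B^Sz\|_1-\tfrac12\|z\|_2^2 .$$
The maximum is non-negative. Together with (T2), this gives
$$s\langle g,\varphi(g)\rangle\ge\|\mathbf B^S\varphi(g)\|_1,\qquad\mathbb E_g\langle e,\varphi(g)\rangle^2\le s^2\|e\|_2^2\quad\text{for all }e.\tag{B-3}$$

For $j\notin S$, let $m_j=\mathbb E_g|(\mathbf B\varphi(g))_j|$, which is a function of $\mathbf B^S$. By symmetry, its expectation $\bar m$ does not depend on $j$. For small $\eta$, the bound (B-1) remains true for $\mathbf B^S$ with half the constant. Also $\|\varphi(g)\|_2\ge\operatorname{dist}(sg,Z_\emptyset)$. By (B-2), for large $L$ we therefore have $\bar m\ge c_\varepsilon>0$, with $c_\varepsilon$ independent of $\eta$ and $S$.

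We claim that, with high probability, simultaneously for all such $S$,
$$\sum_{j\notin S}|m_j-\bar m|\le CL^{4/5}.\tag{B-4}$$
For a sign vector $\chi$ on $S^c$ and $0\le r\le1$, define
$$F_r(\mathbf B^S)=\mathbb E_g\max_z\Big\{s\langle g,z\rangle-\sum_{j\notin S}(1-r\chi_j)|(\mathbf Bz)_j|-\tfrac12\|z\|_2^2\Big\}.$$
The objective at $r=0$ is $1$-strongly concave, and the perturbation is $r\sqrt L\|\mathbf B^S\|$-Lipschitz in $z$. Hence
$$r\langle\chi,m\rangle\le F_r-F_0\le r\langle\chi,m\rangle+\tfrac12r^2L\|\mathbf B^S\|^2.\tag{B-5}$$

The key point is that averaging over $g$ makes $F_r$ very concentrated. By duality, the inner maximum equals
$$\tfrac12\min\big\{\|sg-(\mathbf B^S)^T\zeta\|_2^2:\ |\zeta_j|\le1-r\chi_j\big\}.$$
Its optimal residual $\varphi_r(g)$ is again odd and $s$-Lipschitz, so it satisfies the second bound in (B-3). Perturb the matrix by $\mathbf E$ and keep the optimal $\zeta$, whose norm is at most $2\sqrt L$. This gives
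$$F_r(\mathbf B^S+\mathbf E)-F_r(\mathbf B^S)\le2\sqrt L\;\mathbb E_g\|\mathbf E\varphi_r(g)\|_2+2L\|\mathbf E\|_F^2\le2s\sqrt L\|\mathbf E\|_F+2L\|\mathbf E\|_F^2 .$$
The estimate holds at every matrix, so dividing $\mathbf E$ into many small steps removes the quadratic term. Thus $F_r$ is $2s\sqrt L$-Lipschitz in the Frobenius norm. As the entries have variance $1/M$, (T2) yields $\Pr(|F_r-\mathbb EF_r|>y)\le2e^{-cy^2}$.

Take $r=L^{-1/5}$ and $y=r^2L$. The failure probability $2e^{-cL^{6/5}}$ permits a union bound over all pairs $(S,\chi)$, of which there are at most $4^L$, for both $F_r$ and $F_0$. We use the left side of (B-5) and the expectation of its right side:
$$r\langle\chi,m\rangle\le\mathbb E(F_r-F_0)+2r^2L\le r\langle\chi,\bar m\mathbf 1\rangle+Cr^2L .$$
Choosing $\chi_j$ to be the sign of $m_j-\bar m$ proves (B-4).

**Part 4. From Gaussian directions to signs.** Let $v$ be a unit vector supported in $S$, with $\|v\|_\infty\le\vartheta$. For a vector $\sigma$ of independent random signs, define
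$$\delta^\sigma=\mathbf B\,\varphi\big(g(\sigma\circ v)\big)\in X .$$
For $j\notin S$, put $y_j=\mathbb E_\sigma|\delta_j^\sigma|$ and $y_j'=(\mathbb E_\sigma|\delta_j^\sigma|^2)^{1/2}$.

Condition on $\mathbf B^S$, assuming $\|\mathbf B^S\|\le C$. The vectors $y$ and $y'$ are then functions of the standard Gaussian matrix formed by the rows of $\sqrt M\mathbf B$ in $S$. Each $g(\sigma\circ v)$ is standard Gaussian. So the mean of $y_j$ is $m_j$, and by (B-3) the mean of $y'_j$ is at most $C$.

Perturbing this matrix by $\mathbf E$ changes $g(\sigma\circ v)$ by $\mathbf E^T(\sigma\circ v)$, and
$$\mathbb E_\sigma\|\mathbf E^T(\sigma\circ v)\|_2^2\le\vartheta^2\|\mathbf E\|_F^2 .$$
Thus $y$ and $y'$ are $C\vartheta$-Lipschitz as maps into Euclidean space. By (T2), each coordinate has variance at most $C\vartheta^2$. So the expected distance of each vector from its mean is at most $C\vartheta\sqrt L$. By (T2) again, this distance exceeds $C\sqrt{\vartheta L}$ with probability at most $e^{-cL/\vartheta}$.

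For small $\vartheta$, this permits a union bound over all $S$ and over a $\vartheta$-net of the admissible vectors $v$. These comprise at most $(6/\vartheta)^L$ points. Moving $v$ by $\vartheta$ moves $y$ and $y'$ by at most $C\vartheta\sqrt L$. Combining this with (B-4), with high probability we have, for all $S$, all admissible $v$, and all $J\subset S^c$ with $|J|\le\eta L$,
$$\sum_{j\notin S}|y_j-\bar m|\le C\sqrt\vartheta\,L+CL^{4/5},\qquad\mathbb E_\sigma\|\delta^\sigma_J\|_2\le\|y'_J\|_2\le C(\sqrt\eta+\sqrt\vartheta)\sqrt L .$$

Set $\delta=\delta^\sigma/\bar m$. Since $\bar m\ge c_\varepsilon$, choosing first $\eta$ and then $\vartheta$ small gives the last two assertions of Lemma 3.5. For the first assertion, $v\ge0$ and (B-3) give
$$\langle v,|\delta^\sigma|\rangle\ge\langle\sigma\circ v,\delta^\sigma\rangle\ge\frac{\|\delta^\sigma_{S^c}\|_1}{s\sqrt M}.$$
Therefore, for small $\eta$ and large $L$,
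$$\mathbb E\langle v,|\delta|\rangle\ge\frac{(1-\eta-\varepsilon\eta)L}{s\sqrt M}\ge(1-2\varepsilon)\kappa\sqrt L.\qquad\Box$$
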